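# Independent Minimally Informative Likelihoods and Entropy-Constrained Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan (1997) selects a likelihood by minimizing the Shannon mutual information between the parameter and the data under a bound on the Bayes risk. His main theorem says that the minimal information in $n$ observations tends to zero when the bound exceeds the risk of a constant action. He leaves open the minimization over independence models.

We study that problem for any prior and any nonnegative loss under which some constant action has finite risk. For *iid* likelihoods, the minimal information converges to the least entropy of a quantizer of the parameter, at every positive risk bound where that entropy is continuous.

Two finite sample results hold for the Lagrangian form of the problem. If the loss is smooth and strongly convex on a separable Hilbert space, with condition number $\kappa$, the likelihood and quantization problems have exactly the same value and the same minimizers once $n\ge C\kappa$. If the loss is bounded, their values differ by $O(1/n)$ for each multiplier, uniformly in the prior. Both orders are optimal. The constant $C$ is absolute, but the value we obtain is astronomically large.

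## 1 Introduction

### 1.1 The Independent Minimally Informative Likelihood Problem

The minimally informative likelihood (MIL) of Yuan (1997), see also Yuan and Clarke (1999), minimizes $I(\Theta;X^n)$ subject to
$$a_n\sum_{i=1}^n EL(X_i,\Theta)\le1 .$$
Let $\underline r=\inf_x EL(x,\Theta)$. Theorem 3.1.1 of Yuan (1997), which we call Yuan's theorem, assumes that $L$ is continuous, that each $EL(x,\Theta)$ is finite, that $na_n\to s$ and that $\underline r s<1$. It concludes that the minimal information tends to zero. The proof exhibits a feasible *iid* likelihood whose information vanishes.

Under the hypothesis $\underline r s<1$, a likelihood that ignores the parameter is eventually feasible. The substantial case is the opposite one, in which the data must say something about $\Theta$.

If arbitrary dependence is allowed, the sample size plays no role in that case. Repeating one observation $n$ times preserves both the information and the average risk. Keeping one randomly chosen coordinate preserves the average risk and does not increase the information. So the minimum is the ordinary rate distortion function for every $n$.

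For independent observations the problem is different, and Yuan (1997, Section 1.5) leaves it open. We show that its answer is a quantizer of the parameter: in the limit for general losses, and at a finite sample size for losses such as squared error.

### 1.2 Formulation of the Problem

The parameter $\Theta$ has an arbitrary prior on a standard Borel space. The observations lie in a standard Borel space $\mathcal X$. Throughout, $L(x,\theta)\in[0,\infty)$ is measurable and $\underline r<\infty$. Logarithms are natural.

A likelihood is any Markov kernel from $\theta$ to $X^n=(X_1,\dots,X_n)$; we do not require a Lebesgue density. Its risk is
$$\rho=\frac1n\sum_{i=1}^nEL(X_i,\Theta),$$
so Yuan's constraint reads $\rho\le l_n$ with $l_n=1/(na_n)$. We call a likelihood *independent*, or *iid*, if the $X_i$ are so given $\Theta$. For $l,\lambda>0$, put
$$R_n(l)=\inf\{I(\Theta;X^n):\rho\le l\},\qquad F_n(\lambda)=\inf\{I(\Theta;X^n)+\lambda\rho\},$$
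where both infima are over *iid* likelihoods.

A *quantizer* is a measurable map $q$ from the parameter space to $\mathcal X$ with countable range. Put
$$Q(l)=\inf\{H(q(\Theta)):EL(q(\Theta),\Theta)\le l\},$$
$$F(\lambda)=\inf_q\{H(q(\Theta))+\lambda EL(q(\Theta),\Theta)\}.$$
The likelihood $X_1=\dots=X_n=q(\Theta)$ is *iid*. Hence $R_n\le Q$ and $F_n\le F$.

### 1.3 Summary of the Results

We prove three converses to these inequalities. Below, $C$ is an absolute constant.

1. For every loss as above, $R_n(l_n)\to Q(l)$ whenever $l_n\to l\in(0,\infty)$ and $Q$ is continuous at $l$ (Theorem 3.1.1). Yuan's theorem concerns the range $l>\underline r$, where $Q$ vanishes.

2. For a smooth, strongly convex loss on a separable Hilbert space, with condition number $\kappa$, we have $F_n=F$ for all $n\ge C\kappa$. Every minimizer among independent likelihoods, identically distributed or not, is then a repeated quantizer (Theorem 3.3.1). This is our main result. The threshold does not depend on the prior, on $\lambda$ or on the dimension.

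3. For a loss with values in $[0,b]$, we have $F(\lambda)-F_n(\lambda)\le C\lambda^2b^2/n$ (Theorem 3.4.1).

Section 4 shows that the orders $\kappa$ and $1/n$ cannot be improved.

## 2 Information Theory and Other Background

### 2.1 Relation to Earlier Work

The behavior of $I(\Theta;X^n)$ for a *fixed* likelihood is classical. Rényi (1964) treats discrete parameters, Clarke and Barron (1994) treat smooth families, and Haussler and Opper (1997) give general bounds in terms of Hellinger distance. Here the likelihood is optimized afresh for each $n$. We therefore need bounds that are uniform over likelihoods and lose no additive constant.

The functions $Q$ and $F$ are those of entropy-constrained quantization; see Chou, Lookabaugh and Gray (1989). The closest general comparisons between quantizer entropy and mutual information come from the strong functional representation lemma of Li and El Gamal (2018). In the sharpened form of Li (2026), a channel carrying $I$ bits can be replaced by a randomly chosen quantizer of average entropy below $I+\log_2(I+2)+1$ bits, and the logarithmic term is necessary. Flamich, Hill, Alajaji and Linder (2026) reduce the gap to one nat by replacing mutual information with the larger functional information.

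Applied to one observation, the lemma gives $F-F_n\le\log(1+F_n)+O(1)$, which does not tend to zero with $n$. We know of no earlier result showing that a bounded number of independent observations closes this gap.

Several ingredients of our proofs are familiar. Comparing an optimal quantizer with those obtained by splitting or merging its cells is a known device; see György, Linder, Chou and Betts (2003). The passage from a sub-Gaussian bound to a relative entropy bound is as in Bobkov and Götze (1999). Partitions by balls of random radius appear in Calinescu, Karloff and Rabani (2005). Majority voting among block estimates is the idea behind the median of means of Nemirovsky and Yudin (1983). Rounding an estimate so that it is nearly determined by the underlying distribution is the theme of Impagliazzo, Lei, Pitassi and Sorrell (2022). The new step is Proposition 3.2.1, which rounds with no entropy overhead in any dimension.

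### 2.2 Notation and Standard Facts

We write $h$ for the binary entropy function and $|\cdot|$ for a Hilbert norm. All Hilbert spaces are real and separable. For a random vector $V$ we set
$$\|V\|^2=E|V|^2,\qquad \operatorname{var}(V\mid Z)=\|V-E[V\mid Z]\|^2 .$$
The latter is a number, not a random variable.

**Randomized quantizers.** Let $X'$ be a finite-valued random action, and let $\omega$ be finite-valued and independent of $\Theta$. Then
$$F(\lambda)\le H(X'\mid\omega)+\lambda EL(X',\Theta).\tag{2.2.1}$$
To see this, fix a value of $\omega$ and let $\pi$ be the conditional law of $X'$. Let $q(\theta)$ minimize $\log(1/\pi(x))+\lambda L(x,\theta)$. Since $H(q(\Theta))\le E\log(1/\pi(q(\Theta)))$, the cost of $q$ is at most that of $X'$. Now average over $\omega$.

**Predictive densities.** Consider an *iid* likelihood $P_\theta$ with $I(\Theta;X_1)<\infty$. Put
$$I_m=I(\Theta;X^m),\qquad i_m=I_{m+1}-I_m\qquad(m\ge0).$$
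Since $i_m=I_1-I(X_{m+1};X^m)$, the sequence $i_m$ is nonincreasing.

Let $M$ be the law of $X_1$, and let $\mu(\theta)=\sqrt{dP_\theta/dM}\in L^2(M)$. Let $Y^{(m)}\in L^2(M)$ be the square root of the predictive density given $X^m$. The number $i_m$ is the expected relative entropy between $P_\Theta$ and the predictive distribution. Relative entropy dominates squared Hellinger distance, so
$$\|Y^{(m)}-\mu(\Theta)\|^2\le i_m.\tag{2.2.2}$$

**Actions for cells.** In the same setting, let $Z$ be finite-valued, and let $\Theta'$ be a conditionally independent copy of $\Theta$ given $Z$. For each $b>0$ there are actions $x(Z)$ with
$$E[L(x(Z),\Theta)\wedge b]\le\rho+b\,E\big[1\wedge|\mu(\Theta)-\mu(\Theta')|\big].\tag{2.2.3}$$
Indeed, the total variation distance between $P_\theta$ and $P_{\theta'}$ is at most $1\wedge|\mu(\theta)-\mu(\theta')|$. So an action drawn from $P_{\Theta'}$ satisfies the bound. This action is independent of $\Theta$ given $Z$, so for each value of $Z$ some fixed action does at least as well.

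## 3 Main Results on Independent MILs

### 3.1 Large Sample Properties

The first theorem extends Yuan's theorem to all positive risk bounds. The function $Q$ is nonincreasing and may take the value $+\infty$.

**Theorem 3.1.1.** Let $L\ge0$ be measurable with $\underline r<\infty$.

(i) If $l_n\to l\in(0,\infty)$, then
$$Q(l+)\le\liminf_nR_n(l_n)\le\limsup_nR_n(l_n)\le Q(l-).$$

(ii) If $\liminf_n l_n>\underline r$, then $R_n(l_n)=0$ for all large $n$.

(iii) Suppose that $L$ is bounded, or that $\mathcal X=\mathbb R^d$ and each $L(\cdot,\theta)$ is continuous and tends to infinity at infinity. Then $Q(l+)>0$ for $0<l<\underline r$.

**Proof:** The upper bound in (i) follows from $R_n\le Q$, and (ii) follows by using a constant action.

For the lower bound in (i), suppose $\liminf R_n(l_n)<R<\infty$ and fix $\epsilon\in(0,1)$. For infinitely many $n$ there is an *iid* likelihood with $I_n\le R$ and $\rho\le l+\epsilon$. For such a likelihood put $V=\mu(\Theta)$ and $Y=Y^{(n-1)}$. By (2.2.2) and the monotonicity of $i_m$,
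$$\|V-Y\|^2\le R/n,\qquad I(\Theta;Y)\le R.$$

**Step 1:** We cover most of the law of $V$ by a number of balls that does not depend on $n$.

Let $\nu$ be the law of $Y$ and $\nu_\theta$ its law given $\theta$. Let $B_\theta$ be the closed ball of radius $\epsilon$ about $\mu(\theta)$. By Markov's inequality, for large $n$ and outside a set of prior probability at most $2\epsilon$,
$$D(\nu_\theta\|\nu)\le R/\epsilon,\qquad\nu_\theta(B_\theta)\ge1/2 .$$
For these $\theta$, data processing gives $R/\epsilon\ge\frac12\log(1/\nu(B_\theta))-\log2$. Thus $\nu(B_\theta)\ge\frac14e^{-2R/\epsilon}$. Sampling $k=k(R,\epsilon)$ independent points from $\nu$ shows that there are $y_1,\dots,y_k$ with
$$P\big(\min_j|V-y_j|>\epsilon\big)\le3\epsilon .$$

**Step 2:** We construct a partition of entropy at most $R+\epsilon$.

For $t\in[\epsilon,2\epsilon]$, let $z_t(y)$ be the least $j$ with $|y-y_j|\le t$, and let $z_t(y)=0$ if there is none. If $z_t(V)\ne z_t(Y)$, then $t$ lies between $|V-y_j|$ and $|Y-y_j|$ for some $j$. Averaging over $t$, we find a $t$ with
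$$P(z_t(V)\ne z_t(Y))\le (k/\epsilon)\sqrt{R/n}.$$
Put $Z=z_t(V)$, which is a function of $\Theta$. For large $n$, Fano's inequality gives $H(Z)\le I(Z;Y)+\epsilon\le R+\epsilon$.

**Step 3:** We choose the actions.

Each cell with $Z\ne0$ has diameter at most $4\epsilon$, and $P(Z=0)\le3\epsilon$. With $b=\epsilon^{-1/2}$, (2.2.3) gives actions such that
$$E[L(x(Z),\Theta)\wedge b]\le l+8\sqrt\epsilon .$$
The event $A=\{L(x(Z),\Theta)>b\}$ therefore has probability at most $(l+8)\sqrt\epsilon$.

Fix $x_0$ with $EL(x_0,\Theta)<\infty$. Let $q=x_0$ on $A$ and $q=x(Z)$ elsewhere. The entropy of $q$ is at most $R+\epsilon+h(P(A))$, and its risk is at most $l+8\sqrt\epsilon+E[L(x_0,\Theta)1_A]$. Letting $\epsilon\to0$ gives $Q(l+)\le R$, which proves (i).

**Step 4:** We prove (iii). A quantizer of entropy $H$ takes some value with probability at least $e^{-H}\ge1-H$. Hence, for all $b,l'>0$,
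$$\inf_xE[L(x,\Theta)\wedge b]\le l'+b\,Q(l').$$
It suffices to show that the left side tends to $\underline r$ as $b\to\infty$. This is clear for bounded $L$. In the other case, take near minimizers $x_b$, pass to a subsequence that converges or tends to infinity, and apply Fatou's lemma. □

**Comment:** For the losses in (iii), the threshold $\underline rs=1$ in Yuan's theorem is sharp for *iid* likelihoods. Beyond it the limit is $Q(1/s)$, except possibly at the countably many jumps of $Q$.

### 3.2 Rounding Without Entropy Overhead

The finite sample results rest on two lemmas. The first concerns partitions that cannot be improved by splitting a cell.

**Lemma 3.2.1.** Let $V$ be a finite-valued random vector in a Hilbert space, and let $\beta>0$. There is a function $B$ of $V$ such that

(i) $H(B)\le\beta\,\|E[V\mid B]-EV\|^2$;

(ii) for every random element $Z$,
$$\|E[V\mid B,Z]-E[V\mid B]\|^2\le44\,I(V;Z)/\beta .$$

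**Proof:** Rescale $V$ so that $\beta=1$. Let $B$ minimize $H(B)+\operatorname{var}(V\mid B)$ over the partitions of the range of $V$. Comparison with the trivial partition gives (i).

For (ii), work conditionally on one cell of $B$. Let $P$ be the law of $V$ there, let $u$ be a unit vector, and put $\xi=\langle V-E_PV,u\rangle$. For $t>0$ let $p=P(\xi\ge t)$. Splitting off $\{\xi\ge t\}$ lowers the variance in the cell by at least $pt^2$, and it costs entropy $h(p)\le p\log(e/p)$. By minimality $p\le e^{1-t^2}$.

The same holds for $-\xi$, so $E_P\xi^{2k}\le2e\,k!$ for $k\ge1$. Let $\xi'$ be an independent copy of $\xi$. Jensen's inequality and $(2k)!\ge2^k(k!)^2$ give
$$E_Pe^{a\xi}\le Ee^{a(\xi-\xi')}\le1+\sum_{k\ge1}\frac{(4a^2)^k\,2e\,k!}{(2k)!}\le e^{4ea^2}\le e^{11a^2}.$$
For any law $\nu$, the variational formula for relative entropy now gives $aE_\nu\xi\le D(\nu\|P)+11a^2$. Optimizing over $a$ and $u$,
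$$|E_\nu V-E_PV|^2\le44\,D(\nu\|P).$$
Take for $\nu$ the law of $V$ given $(B,Z)$, and average. The right side becomes $44\,I(V;Z\mid B)$. This is at most $44\,I(V;Z)$, because $B$ is a function of $V$. □

In the rest of this section, $Y_1,Y_2,Y_3$ are square integrable random vectors in a Hilbert space, independent given $\Theta$, and $S=(Y_1,Y_2,Y_3)$. We assume that, for some measurable function $\mu$ and some $\sigma>0$,
$$\sum_{i=1}^3\|Y_i-\mu(\Theta)\|^2<\sigma^2.\tag{3.2.1}$$

The second lemma concerns partitions that cannot be improved by merging cells or by voting.

**Lemma 3.2.2.** Suppose that $S$ is finite-valued and $\gamma>0$. Let $T$ minimize
$$H(T)+H(T\mid\Theta)+\gamma\operatorname{var}(Y_1\mid T)$$
among functions of $S$. Then, with $C_0=1051$,
$$H(T\mid\Theta)\le C_0\gamma\big(\operatorname{var}(Y_1\mid T)+\sigma^2\big).$$

**Proof:** Rescale so that $\gamma=1$. Put $d=\operatorname{var}(Y_1\mid T)$, $\pi_k=P(T=k)>0$ and $c_k=E[Y_1\mid T=k]$.

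**Step 1:** The centers $c_k$ are sparse.

Merging a set $A$ of cells does not increase $H(T\mid\Theta)$. It lowers $H(T)$ by $P(T\in A)\,H(T\mid T\in A)$. For any point $y$, it raises the variance term by at most $E[|c_T-y|^2;\,T\in A]$. Hence
$$H(T\mid T\in A)\le E\big[|c_T-y|^2\mid T\in A\big].\tag{3.2.2}$$

Take $A=\{j,k\}$ with $\pi_k\le\pi_j$, and $y=c_j$. With $p=\pi_k/(\pi_j+\pi_k)\le1/2$, we get
$$|c_j-c_k|^2\ge h(p)/p\ge\log(1/p)+1-p .$$
Therefore
$$|c_j-c_k|^2\ge\max\{1,\ |\log(\pi_j/\pi_k)|\}\qquad(j\ne k).\tag{3.2.3}$$

Next let $A$ consist of the cells whose centers lie within distance $t$ of $y$. By (3.2.2), one of them has conditional probability at least $e^{-t^2}$ given $T\in A$. By (3.2.3), each of them then has conditional probability at least $e^{-5t^2}$. Thus
$$\#\{k:|c_k-y|\le t\}\le e^{5t^2}.\tag{3.2.4}$$

**Step 2:** We define a competitor by majority vote.

Let $N(y)$ be the index of the center nearest to $y$, with ties broken in a fixed order. Put $T'=N(Y_2)$ if $N(Y_2)=N(Y_3)$, and $T'=N(Y_1)$ otherwise. Write
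$$j=N(\mu(\Theta)),\qquad\Lambda=\sum_{i=1}^3|Y_i-c_j|^2 .$$
Since $|\mu(\Theta)-c_j|\le|\mu(\Theta)-c_T|$,
$$E\Lambda\le2\sigma^2+6\|\mu(\Theta)-c_T\|^2\le14(d+\sigma^2).$$
We have $T'=N(Y_i)$ for some $i$. So $|c_{T'}-c_j|\le2\sqrt\Lambda$ and $|Y_1-c_{T'}|\le3\sqrt\Lambda$. It follows that
$$\operatorname{var}(Y_1\mid T')\le9E\Lambda.\tag{3.2.5}$$
By (3.2.3), also
$$H(T')\le E\log\frac1{\pi_{T'}}\le H(T)+\|c_T-c_{T'}\|^2\le H(T)+2d+18E\Lambda.\tag{3.2.6}$$

**Step 3:** We bound $H(T'\mid\Theta)$.

Condition on $\Theta=\theta$, which fixes $j$. If $N(Y_i)\ne j$, then $|Y_i-c_j|\ge1/2$ by (3.2.3). So the probabilities $p_i=P_\theta(N(Y_i)\ne j)$ have sum at most $4E_\theta\Lambda$.

The event $T'\ne j$ requires at least two of these three errors. By conditional independence,
$$p:=P_\theta(T'\ne j)\le p_1p_2+p_1p_3+p_2p_3\le(4E_\theta\Lambda)^2.$$
Hence $h(p)\le2\sqrt p\le8E_\theta\Lambda$.

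List the centers by increasing distance from $c_j$, and let $\tau$ be the position of $c_{T'}$ in the list. By (3.2.4), $\log\tau\le20\Lambda$. Give weight $1-p$ to position $1$ and weight $p/m^2$ to each position $m\ge2$. These weights sum to at most one, so
$$H(T'\mid\Theta=\theta)\le h(p)+2E_\theta\log\tau\le48E_\theta\Lambda.\tag{3.2.7}$$

Finally, compare the minimizer $T$ with $T'$. By (3.2.5), (3.2.6) and (3.2.7),
$$H(T\mid\Theta)\le d+75E\Lambda\le1051(d+\sigma^2).\qquad\square$$

Each lemma loses a large constant factor. Comparing the two across many scales moves this loss entirely into the distortion.

**Proposition 3.2.1.** There is an absolute constant $K\ge1$ with the following property. Let $Y_1,Y_2,Y_3$ be square integrable, independent given $\Theta$, and satisfy (3.2.1). Then there are an independent finite-valued random variable $\omega$ and a finite-valued function $T$ of $(S,\omega)$ such that
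$$\operatorname{var}(\mu(\Theta)\mid T,\omega)\le K\sigma^2,\qquad2H(T\mid\Theta,\omega)\le I(\Theta;S\mid T,\omega).\tag{3.2.8}$$
Consequently, if $S$ is a function of $X^n$,
$$H(T\mid\omega)+\tfrac12I(\Theta;X^n\mid T,\omega)\le I(\Theta;X^n).\tag{3.2.9}$$

**Proof:** Replace each $Y_i$ by a finite-valued function of itself, close enough that (3.2.1) still holds. By data processing, (3.2.8) for the new triple implies (3.2.8) for the old one. So we may assume that $S$ is finite-valued.

Call a pair $(\omega,T)$ a *rule*. It amounts to a probability distribution on the finitely many partitions of the range of $S$. The following quantities are linear in that distribution:
$$d=\operatorname{var}(Y_1\mid T,\omega),\qquad J=I(\Theta;S\mid T,\omega),$$
$$g=2H(T\mid\Theta,\omega)-J=H(T\mid\omega)+H(T\mid\Theta,\omega)-I(\Theta;S).$$
For $t\ge0$, let $\Phi(t)$ be the minimum of $g$ over rules with $d\le t$. This function is finite, convex and nonincreasing. The trivial partition shows that $\Phi(t)\le0$ for large $t$.

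Fix a positive integer $k$ with
$$\Big(1+\frac1{8C_0}\Big)^{k-1}>1+2816\,C_0k,\tag{3.2.10}$$
and put $t_0=2^{k+1}\sigma^2$. It suffices to prove $\Phi(t_0)\le0$. Indeed, $\operatorname{var}(\mu(\Theta)\mid T,\omega)\le2\sigma^2+2d$, so (3.2.8) then holds with $K=2^{k+3}$.

Suppose instead that $\Phi(t_0)>0$, and put $a=\Phi(t_0/2)>0$.

**Step 1:** As $t$ is repeatedly halved, $\Phi$ grows at least geometrically.

Let $\sigma^2\le t\le t_0$, and let $-\gamma$ be a subgradient of $\Phi$ at $t$. Since $\Phi(t)>0$ and $\Phi$ is eventually nonpositive, $\gamma>0$. A rule attaining $\Phi(t)$ minimizes $g+\gamma d$ among all rules. By linearity, so does each partition that it uses.

Apply Lemma 3.2.2 to each of these partitions and average. For this rule we obtain
$$\Phi(t)+J=2H(T\mid\Theta,\omega)\le4C_0\gamma t\le8C_0\big(\Phi(t/2)-\Phi(t)\big),\tag{3.2.11}$$
where the last step is the subgradient inequality. Using $J\ge0$ at $t=t_0/2,\dots,t_0/2^{k-1}$ gives
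$$\Phi(t_0/2^k)\ge\Big(1+\frac1{8C_0}\Big)^{k-1}a.\tag{3.2.12}$$
At $t=t_0$, (3.2.11) shows that there is a rule with
$$d\le t_0,\qquad g\le a,\qquad J\le J_0:=8C_0a.\tag{3.2.13}$$

**Step 2:** Under the same halvings, $\Phi$ grows at most linearly.

Take any rule with $d\le t$ and $J\le J_0$, where $t\ge4\sigma^2$. Conditionally on each value of $(T,\omega)$, apply Lemma 3.2.1 with $V=Y_1$, $Z=\Theta$ and $\beta=176J_0/t$. Replace $T$ by $(T,B)$, and denote the new quantities by $d',J',g'$.

Since $B$ is a function of $(S,\omega)$, we have $J'\le J\le J_0$. Part (ii) of the lemma gives
$$d'\le\operatorname{var}(Y_1\mid T,B,\omega,\Theta)+44J/\beta\le\sigma^2+t/4\le t/2 .$$
Part (i) gives
$$g'\le g+2H(B\mid T,\omega)\le g+2\beta t=g+352J_0 .$$
Perform this operation $k$ times, starting from (3.2.13). The result is
$$\Phi(t_0/2^k)\le(1+2816\,C_0k)\,a .$$
This contradicts (3.2.10) and (3.2.12), and so proves (3.2.8).

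For (3.2.9), use the chain rule
$$I(\Theta;X^n)=H(T\mid\omega)-H(T\mid\Theta,\omega)+I(\Theta;X^n\mid T,\omega),$$
together with (3.2.8) and $I(\Theta;S\mid T,\omega)\le I(\Theta;X^n\mid T,\omega)$. □

From now on $C=10^4K$.

### 3.3 Finite Sample Properties for Smooth, Strongly Convex Losses

Let $\mathcal X$ be a Hilbert space, and let $L$ be differentiable in $x$. Assume that for some $\alpha>0$ and $\kappa\ge1$, and for all $x,y,\theta$,
$$\alpha|y-x|^2\le L(y,\theta)-L(x,\theta)-\langle\nabla L(x,\theta),y-x\rangle\le\kappa\alpha|y-x|^2.\tag{3.3.1}$$
Squared error satisfies this with $\alpha=\kappa=1$, and for it $\underline r<\infty$ means that the prior has a finite second moment.

Write $\bar X$ for the sample mean, and measure the randomness of a likelihood by
$$v=\frac1n\sum_{i=1}^n\big\|X_i-E[\bar X\mid\Theta]\big\|^2.$$

**Theorem 3.3.1.** Assume $L\ge0$, $\underline r<\infty$ and (3.3.1). Let $n\ge C\kappa$ and $\lambda>0$. Then every independent likelihood of finite risk satisfies
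$$I(\Theta;X^n)+\lambda\rho\ \ge\ F(\lambda)+\tfrac12\lambda\alpha v.\tag{3.3.2}$$
In particular, $F_n(\lambda)=F(\lambda)$. An independent likelihood attains this value if and only if $X_1=\dots=X_n=q(\Theta)$ almost surely, for a quantizer $q$ attaining $F(\lambda)$.

**Proof:** Absorb $\lambda$ into $L$ and rescale the norm, so that $\lambda=\alpha=1$. We may assume $I:=I(\Theta;X^n)<\infty$.

Taking $y=x-\nabla L(x,\theta)/(2\kappa)$ in (3.3.1) gives $|\nabla L|^2\le4\kappa L$. Since $\underline r<\infty$, (3.3.1) then shows that $L(x,\Theta)$ is integrable and $\nabla L(x,\Theta)$ is square integrable for every $x$. The lower bound in (3.3.1) and $\rho<\infty$ show that each $X_i$ is square integrable.

Put $\mu_i=E[X_i\mid\Theta]$ and $\mu=E[\bar X\mid\Theta]$. If $v=0$, then every $X_i$ equals $\mu$. Finiteness of $I$ forces $\mu$ to be discrete with entropy $I$, and (3.3.2) is immediate. So assume $v>0$.

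**Step 1:** We round the sample mean.

Let $m=\lfloor n/3\rfloor\ge n/5$. Note that
$$v=\frac1n\sum_i\|X_i-\mu_i\|^2+\frac1n\sum_i\|\mu_i-\mu\|^2 .$$
For a uniformly random set $A$ of $m$ indices, the average of $\|m^{-1}\sum_{i\in A}X_i-\mu\|^2$ is at most $v/m$. This is because the vectors $X_i-\mu_i$ are orthogonal to each other and to functions of $\Theta$, while the vectors $\mu_i-\mu$ sum to zero and so contribute nonpositive cross terms on average.

Hence there are three fixed disjoint blocks of size $m$ whose means $Y_1,Y_2,Y_3$ satisfy (3.2.1) with $\sigma^2=16v/n$. Take $(\omega,T)$ from Proposition 3.2.1, and put
$$J=I(\Theta;X^n\mid T,\omega),\qquad\hat x=E[\mu\mid T,\omega].$$
Since $\|\bar X-\mu\|^2\le v/n$, we have
$$H(T\mid\omega)\le I-J/2,\qquad\|\bar X-\hat x\|^2\le25Kv/n.\tag{3.3.3}$$

Let $G=\nabla L(\hat x,\Theta)$. It is square integrable because $\hat x$ is finite-valued. Apply the lower bound in (3.3.1), first at $\bar X$ and then at $\hat x$:
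$$\rho\ge EL(\bar X,\Theta)+\Big(1-\frac1n\Big)v\ge EL(\hat x,\Theta)+E\langle G,\bar X-\hat x\rangle+\Big(1-\frac1n\Big)v.\tag{3.3.4}$$

**Step 2:** We quantize the gradient in order to control the inner product in (3.3.4).

Let $\epsilon>0$. Choose a finite $\sigma$-field $\mathcal F\subset\sigma(\Theta)$ such that $V=E[G\mid T,\omega,\mathcal F]$ satisfies
$$\|G-V\|\,\|\bar X-\hat x\|\le\epsilon .$$
Given $(T,\omega)$, the vector $V$ is a finite-valued function of $\Theta$. Conditionally on each value of $(T,\omega)$, apply Lemma 3.2.1 with $\beta=1/(8\kappa)$ and $Z=X^n$. Put
$$\Gamma=E[V\mid T,\omega,B]=E[G\mid T,\omega,B],\qquad\delta=\|\Gamma\|^2 .$$
Since $I(V;X^n\mid T,\omega)\le J$, the lemma yields
$$H(B\mid T,\omega)\le\frac\delta{8\kappa},\qquad\|E[V\mid X^n,\omega,B]\|^2\le\delta+352\kappa J.\tag{3.3.5}$$

The vector $\bar X-\hat x$ is a function of $(X^n,\omega)$. The Cauchy–Schwarz inequality and the bound $\sqrt{xy}\le x/(704\kappa)+176\kappa y$ therefore give
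$$|E\langle G,\bar X-\hat x\rangle|\le\epsilon+\sqrt{(\delta+352\kappa J)\frac{25Kv}{n}}\le\epsilon+\frac\delta{704\kappa}+\frac J2+\frac{4400\kappa Kv}n.\tag{3.3.6}$$

**Step 3:** We take one gradient step.

The action $X'=\hat x-\Gamma/(2\kappa)$ is a function of $(T,B,\omega)$. By the upper bound in (3.3.1),
$$EL(X',\Theta)\le EL(\hat x,\Theta)-\frac\delta{4\kappa}.$$
Now (2.2.1), (3.3.3) and (3.3.5) give
$$F\le H(T\mid\omega)+H(B\mid T,\omega)+EL(X',\Theta)\le I-\frac J2-\frac\delta{8\kappa}+EL(\hat x,\Theta).$$
Insert (3.3.4) and (3.3.6). The terms in $J$ cancel, and those in $\delta$ have a nonpositive sum. Thus
$$F\le I+\rho-\Big(1-\frac{1+4400\kappa K}n\Big)v+\epsilon .$$
For $n\ge10^4K\kappa$ the bracket is at least $1/2$. Letting $\epsilon\to0$ proves (3.3.2).

Equality $F_n=F$ follows because $F_n\le F$. A minimizer must have $v=0$, and that case was described at the start of the proof. □

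**Comment:** Suppose a quantizer $q$ attains $F(\lambda)$ and has risk $l$. By (3.3.2), every independent likelihood with $\rho\le l$ has information at least $H(q(\Theta))$. So $R_n(l)=Q(l)=H(q(\Theta))$ for all $n\ge C\kappa$.

On $\mathbb R^d$, adding small independent normal errors to $q(\Theta)$ changes the risk arbitrarily little and does not increase the information. So for $n\ge C\kappa$ the Lagrangian infimum over independent likelihoods with Lebesgue densities is also $F(\lambda)$, and it is never attained.

### 3.4 Finite Sample Properties for Bounded Losses

The next theorem requires no convexity and no structure on $\mathcal X$.

**Theorem 3.4.1.** If $0\le L\le b$, then for every prior, every $\lambda>0$ and every $n\ge1$,
$$0\le F(\lambda)-F_n(\lambda)\le\frac{C\lambda^2b^2}n .$$

**Proof:** Fix an *iid* likelihood with $I_n<\infty$, and use the notation of Section 2.2. Put
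$$u_m=F(\lambda)-I_m-\lambda\rho,\qquad A=\lambda b\sqrt{6K}.$$
We must bound $u_n$, so we may assume $u_n>0$. Then $u_0\ge u_1\ge\dots\ge u_n>0$.

**Step 1:** We show that
$$u_{3m}\le A\sqrt{i_m}\qquad(0\le3m\le n).\tag{3.4.1}$$

Split $X^{3m}$ into three blocks of size $m$. Let $Y_1,Y_2,Y_3$ be the square roots of the predictive densities computed from the separate blocks; for $m=0$ they are constant. By (2.2.2), condition (3.2.1) holds for every $\sigma^2>3i_m$.

Proposition 3.2.1 gives a rule with $H(T\mid\omega)\le I_{3m}$ and $\operatorname{var}(\mu(\Theta)\mid T,\omega)\le K\sigma^2$. In (2.2.3) take $Z=(T,\omega)$. Then $\|\mu(\Theta)-\mu(\Theta')\|^2\le2K\sigma^2$, so there are actions $x(T,\omega)$ with risk at most $\rho+b\sqrt{2K\sigma^2}$. Apply (2.2.1) and let $\sigma^2$ decrease to $3i_m$. This proves (3.4.1).

**Step 2:** We iterate (3.4.1).

At $m=0$ we have $i_0=u_0-u_1\le u_0\le A\sqrt{i_0}$. Hence $u_1\le u_0\le A^2$.

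For $m\ge1$ with $6m\le n$, monotonicity of the increments gives
$$m\,i_{2m}\le I_{2m}-I_m=u_m-u_{2m}\le u_m .$$
By (3.4.1), therefore, $u_{6m}\le A\sqrt{u_m/m}$. Induction now gives $u_m\le36A^2/m$ for $m=1,6,6^2,\dots$ up to $n$. The largest such $m$ exceeds $n/6$, so
$$u_n\le\frac{216A^2}n=\frac{1296K\lambda^2b^2}n.\qquad\square$$

## 4 Some Closed Form Examples

**Example 4.1.** Let the prior be uniform on $[0,1]$, and let $L$ be squared error on $\mathbb R$. A quantizer with cell probabilities $p_k$ and entropy $H$ has risk at least
$$\frac1{12}\sum_kp_k^3\ge\frac{e^{-2H}}{12}.$$
Equal intervals with their midpoints as actions give equality. Hence $N$ equal intervals attain $F(6N^2)$; György and Linder (2000) determine all of $Q$ for this prior. Theorem 3.3.1 gives
$$R_n\Big(\frac1{12N^2}\Big)=\log N\qquad\text{for all }N\ge1\text{ and all }n\ge C .$$
The sample size required does not grow with the resolution $N$.

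**Example 4.2.** The threshold in Theorem 3.3.1 must grow linearly in $\kappa$. Suppose $n<2\kappa\log2$, and choose $\lambda$ with $n/2<\lambda<\kappa\log2$. Let $\Theta$ be uniform on $\{-1,1\}$, and for small $\eta>0$ let
$$L(x,\theta)=(x-\theta)^2+(\kappa-1)(|x|-\eta)_+^2 .$$
Then (3.3.1) holds with $\alpha=1$.

The best constant quantizer costs $\lambda$. A nonconstant one costs at least $\log2+\lambda(1-\eta)^2(1-1/\kappa)$, which exceeds $\lambda$ for small $\eta$. So $F(\lambda)=\lambda$.

Now let $X_i=\eta\Theta$ with probability $(1+t)/2$ and $X_i=-\eta\Theta$ otherwise, where $t=2\lambda\eta/n$. Then $I_n\le nI_1=nt^2/2+O(\eta^4)$ and $\rho=1+\eta^2-2t\eta$. For small $\eta$,
$$F_n(\lambda)\le\lambda+\lambda\eta^2\Big(1-\frac{2\lambda}n\Big)+O(\eta^4)<F(\lambda).$$

**Example 4.3.** The rate $1/n$ in Theorem 3.4.1 is attained, and absolute error need not give equality at any sample size. Let $\mathcal X=[0,1]$, let $L(x,\theta)=|x-\theta|$, and let $\Theta$ be uniform on $\{0,1\}$. For $\lambda\le2\log2$ we have $F(\lambda)=\lambda/2$.

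Let $X_i=\Theta$ with probability $(1+t)/2$ and $X_i=1-\Theta$ otherwise. Then $I_n\le nt^2$ and $\rho=(1-t)/2$. Taking $t=\lambda/(4n)$ gives
$$F(\lambda)-F_n(\lambda)\ge\frac{\lambda^2}{16n}.$$

## 5 Discussion and Further Research

For one observation, noise is an efficient way to withhold information. With independent observations, the posterior averages the noise away while the risk continues to pay for it. Theorem 3.3.1 shows that, under (3.3.1), this effect is complete at a sample size depending only on $\kappa$. From then on the least informative independent model reports a cell of the parameter space and nothing else.

The results have two limitations.

First, the constant is of no practical use. Condition (3.2.10) holds with $k=250000$, and $K=2^{k+3}$. We have determined the order of the threshold, which lies between $2\kappa\log2$ and $C\kappa$, but not its value. The least $n$ that suffices for squared error remains open.

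Second, exact equality concerns the Lagrangian problem and the risk bounds attained by its minimizers. It cannot hold at every risk bound. For a uniform two-point prior, squared error and $0<l<\underline r$, we have $Q(l)=\log2$, whereas a small amount of normal noise gives $R_n(l)<\log2$ for every $n$. Theorem 3.1.1 still gives convergence at such $l$, and it would be of interest to find the rate.
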